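# Treating the residuals as an i.i.d. sample in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear smoother with $p$ effective parameters imposes about $p$ constraints on its $n$ residuals. This paper asks whether the resulting dependence can be detected from the values of the residuals. For smoothers with evenly spread weights and small maximal bias, and for smooth sub-Gaussian error densities satisfying a Poincaré inequality, it suffices to discard a multiple of $p\log n$ residuals at random. The others are, up to a common shift, close in total variation to an i.i.d. sample from their own marginal law. Here $p$ may be a small multiple of $n/\log n$, so this law may be easy to tell from the error law. The order $p\log n$ cannot be improved in general. Exponential tails are covered at the price of further logarithms. For leave-one-out local polynomial smoothers with optimal bandwidth, in dimension $d$ and for Hölder smoothness $s>d/4$, the marginal law can be replaced by a Gaussian convolution of the error law. Every translation invariant test of normality then keeps its level asymptotically.

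*AMS 2020 subject classifications.* Primary 62G08, 62G20; secondary 62G10, 60G09.

*Key words and phrases.* Linear smoother, residual, leave-one-out estimator, total variation, random permutation, Poincaré inequality, test of normality.

## 1. Introduction

Let $Y_i=r(X_i)+\varepsilon_i$, $i=1,\dots,n$, where $r$ is unknown and the errors are i.i.d., centered, and independent of the covariates. An estimator $\hat r_i$ of $r(X_i)$ yields the residual $\hat\varepsilon_i=Y_i-\hat r_i$. For smooth $h$ and undersmoothed leave-one-out estimators, Müller, Schick and Wefelmeyer (2004) prove that

$$n^{-1/2}\sum_{i=1}^n h(\hat\varepsilon_i)=n^{-1/2}\sum_{i=1}^n\big(h(\varepsilon_i)-E[h'(\varepsilon)]\varepsilon_i\big)+o_p(1).\tag{1.1}$$

They observe that the asymptotic variance $\tau_*^2=\operatorname{Var}(h(\varepsilon)-E[h'(\varepsilon)]\varepsilon)$ can be smaller than that of the average of $h(\varepsilon_i)$. They trace this paradox to one constraint, their condition (2.6), which says that the residuals add up to almost zero.

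But a smoother with bandwidth $b$ makes the residuals add up to almost zero in *every* window. There are about $1/b$ constraints, and only one of them shows in (1.1). This raises a question. Can the others be seen by a more refined statistic of the residuals, or with a smaller bandwidth? Or are the residuals, apart from their centering, simply an i.i.d. sample from some law?

We show that the second alternative holds under little more than uniform consistency of the smoother, provided the error density is smooth with light tails and a small random subset of the residuals is discarded. Suppose the smoother has $p$ effective parameters and maximal bias $\beta$. Discard $k$ residuals, where $k$ is at least a multiple of $p\log n$. For the sub-Gaussian errors of Section 2, the rest are, in random order and up to a common shift, within total variation distance of order

$$\big(p/k+\beta^2\log(n/k)\big)^{1/2}$$

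of an i.i.d. sample. For local polynomial smoothers in dimension $d$, this applies to every continuous $r$ as soon as $b\to0$ and $nb^d/\log n\to\infty$; see Section 3.

The common law of this sample is not the error law. For leave-one-out local polynomial smoothers, the sample variance already separates the two when $p$ is of larger order than $n^{1/2}$. Thus the residuals remain a sample long after they have ceased to be a sample of errors. In Section 4 we describe their law in a range that extends to $p=o(n^{2/3})$. In Section 5 we show that the order $p\log n$ is best possible in general. Section 6 contains the proofs.

Earlier work on residuals treats one class of statistics at a time and compares residuals with errors. For the empirical distribution function see Akritas and Van Keilegom (2001), Müller, Schick and Wefelmeyer (2009), and Neumeyer and Van Keilegom (2010). For goodness-of-fit tests see Khmaladze and Koul (2009), and for density estimators Efromovich (2005). In linear models with $p$ parameters, the residual empirical process can acquire a bias once $p^2/n$ does not tend to zero; see Portnoy (1986), Mammen (1996), and Chen and Lockhart (2001). Theil (1965) and Brown, Durbin and Evans (1975) obtain $n-p$ exactly independent variables from least squares residuals. They transform the residuals, and independence requires normal errors.

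The closest result in form is due to Han and Niles-Weed (2024). They compare randomly permuted *independent* variables with an i.i.d. sample from the average of their laws. This corresponds to the effect of our bias alone, for which their bounds are sharper than ours and need no discarding. Residuals, however, are dependent, and their joint law is often singular. For approximate independence of typical marginals of general laws see Arnese and Lacker (2026).

Our proof reveals the residuals one at a time, as in comparisons of sampling with and without replacement (Stam 1978). It uses a chain rule for the Hellinger distance of the type in Jayram (2009) and Foster, Han, Qian and Rakhlin (2024), and a matrix inequality of Tropp (2011). The main step represents the joint law of the revealed residuals and the next one as an image of the product measure after a small affine perturbation. The Poincaré inequality then controls the average of these perturbations.

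## 2. Result

We condition on the covariates throughout, so they may be fixed or random. The errors have law $F$, density $f$, mean zero and variance $\sigma^2$. Put $\ell=-f'/f$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathcal L$ for the law, and $d_{TV}$ for the total variation distance.

**Assumption 1.** The density $f$ is positive, and $\ell$ is twice continuously differentiable with $\ell'$ and $\ell''$ bounded. There is a constant $C_F$ such that

$$\operatorname{Var}u(\varepsilon)\le C_F\,E[u'(\varepsilon)^2]\tag{2.1}$$

for all continuously differentiable $u$.

We call $F$ *sub-Gaussian* if $E\exp(t\varepsilon^2)<\infty$ for some $t>0$.

**Assumption 2.** We have $\hat r_i=\sum_jA_{ij}Y_j$ with a matrix $A$ that depends only on the covariates. Its rows add up to one, $\|A\|\le\Lambda$, and for all $i$,

$$\sum_jA_{ij}^2\le\frac pn,\qquad \sum_jA_{ji}^2\le\frac pn,\qquad \Big|\sum_jA_{ij}r(X_j)-r(X_i)\Big|\le\beta.\tag{2.2}$$

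Necessarily $p\ge1$. To remove the one visible constraint, shift the residuals so that they have the same average as the errors:

$$e_i=\hat\varepsilon_i-\frac1n\sum_{j=1}^n\hat\varepsilon_j+\frac1n\sum_{j=1}^n\varepsilon_j,\qquad F_*=\frac1n\sum_{i=1}^n\mathcal L(e_i).$$

Let $\pi$ be a uniform random permutation, independent of the data. For $N=n-k$, let $P_{n,k}$ be the law of $(e_{\pi(1)},\dots,e_{\pi(N)})$. Its one-dimensional marginals equal $F_*$. Set

$$\eta=\big(p/k+\beta^2\log(n/k)\big)^{1/2}.$$

**Theorem 1.** *Under Assumptions 1 and 2 there is a constant $K$, depending only on $f$ and $\Lambda$, with the following property. Let $n\ge2$ and $k\le n/2$, and suppose that*

*(a) $F$ is sub-Gaussian and $k\ge Kp\log n$, or*

*(b) $k\ge Kp\log^4n$ and $K\beta\log^2n\le1$.*

*Then*

$$d_{TV}(P_{n,k},F_*^N)\le K\eta.\tag{2.3}$$

The shift is not observable, but it cancels in translation invariant statistics. Hence every such statistic of the retained residuals has, up to $K\eta$ in total variation, the law it would have for an i.i.d. sample from $F_*$. No continuity of the statistic is needed. Spacings, the range, and kernel density estimators of the centered residuals with arbitrarily small bandwidths are all covered. Statistics that also use the covariates are not.

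In particular, the variance in (1.1) survives when (1.1) itself fails. Only the centering changes. Let $\tilde\varepsilon_1,\dots,\tilde\varepsilon_N$ be the retained residuals minus their own average.

**Corollary 1.** *Suppose the conditions of Theorem 1 hold with fixed $f$ and $\Lambda$, and $\eta\to0$. If $h$ has a continuous second derivative of at most polynomial growth, then*

$$N^{-1/2}\sum_{i=1}^N\Big(h(\tilde\varepsilon_i)-\int h\,dF_*\Big)$$

*is asymptotically normal with mean zero and variance $\tau_*^2$.*

Indeed, we may replace $\tilde\varepsilon_i$ by $Z_i-\bar Z$, with $Z_i$ i.i.d. from $F_*$. This law is centered, has bounded moments of every order, and converges weakly to $F$; see (6.1) below. A Taylor expansion in $\bar Z$ and Lyapunov's theorem give the result.

## 3. Discussion of the assumptions

We begin with Assumption 1. The Poincaré inequality (2.1) holds if $\ell(z)\operatorname{sgn}(z)$ is bounded below by a positive constant for large $|z|$. It implies $E\exp(t|\varepsilon|)<\infty$ for some $t>0$. It also extends to product measures with the same constant:

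$$\operatorname{Var}u(\varepsilon_1,\dots,\varepsilon_n)\le C_F\,E|\nabla u(\varepsilon_1,\dots,\varepsilon_n)|^2.\tag{3.1}$$

For these facts see Bakry, Gentil and Ledoux (2014, Chapter 4).

Assumption 1 is met by the sum of a nondegenerate normal variable and any independent bounded variable. These laws are sub-Gaussian, and they include skewed and multimodal ones. The logistic law satisfies Assumption 1 and falls under case (b). Laplace and Student laws are not covered.

We turn to Assumption 2. Suppose $A$ is the least squares projection onto a space containing the constants. Then $\Lambda=1$, and both sums of squares in (2.2) equal $A_{ii}$. If the largest leverage is at most a constant times the average leverage, $p$ is of the order of the dimension of the space. In a correctly specified linear model, $\beta=0$. Theorem 1 thus applies to ordinary least squares residuals for dimensions up to a small multiple of $n/\log n$ in case (a).

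Now let the covariates be i.i.d. on $[0,1]^d$, with a density bounded and bounded away from zero. Let $w\ge0$ be a bounded kernel that is supported on $[-1,1]^d$ and bounded away from zero near the origin. Let $\phi$ be the vector of monomials of degree at most $L$, and put $u_{ij}=(X_j-X_i)/b$. The leave-one-out local polynomial smoother has $A_{ii}=0$ and, for $j\ne i$,

$$A_{ij}=\frac{w(u_{ij})}{nb^d}\,\phi(0)^\top M_i^{-1}\phi(u_{ij}),\qquad M_i=\frac1{nb^d}\sum_{j\ne i}w(u_{ij})\phi(u_{ij})\phi(u_{ij})^\top.$$

Suppose $b\to0$ and $nb^d/\log n\to\infty$. The eigenvalues of $E(M_i\mid X_i)$ are bounded away from zero. Apply Bernstein's inequality conditionally on $X_i$, and take a union bound over $i$. With probability tending to one, all $\|M_i^{-1}\|$ are bounded by a constant, and each window contains at most $Cnb^d$ covariates.

On this event every row and column of $A$ has at most $Cnb^d$ nonzero entries, each bounded by $C/(nb^d)$. So the absolute row and column sums are bounded, and hence so is $\|A\|$. Assumption 2 holds with $p=Cb^{-d}$. If $r$ is continuous, we can take $\beta\to0$. Since polynomials of degree $L$ are reproduced, we can take $\beta=Cb^s$ if $r$ is Hölder of order $s\le L+1$. Theorem 1 now gives the following.

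**Theorem 2.** *Consider the above design and smoother, and let Assumption 1 hold. Then $d_{TV}(P_{n,k},F_*^N)\to0$ in probability in each of the following cases.*

*(i) $F$ is sub-Gaussian, $r$ is continuous, $b\to0$, $nb^d/\log n\to\infty$, and $k=\lfloor\delta n\rfloor$ for a fixed $\delta\in(0,1/2]$. The conclusion therefore also holds for some $k=o(n)$.*

*(ii) $r$ is Hölder of order $s\in(0,L+1]$, $b$ is proportional to $n^{-1/(2s+d)}$, and $b^{-d}\log^5n\le k\le n/2$.*

No undersmoothing is used, and $s$ is not required to be large relative to $d$.

## 4. The law of the residuals

In this section the smoother is of leave-one-out type, $A_{ii}=0$. Let

$$v=\frac1n\sum_{i=1}^nE(e_i-\varepsilon_i)^2.$$

This is the expected empirical variance of the estimation errors $\hat r_i-r(X_i)$. A direct calculation shows that $F_*$ has variance $\sigma^2+v+2\sigma^2/n$. If $\eta\to0$, Theorem 1 shows that the sample variance of the retained residuals is $\sigma^2+v+O_p(n^{-1/2})$. So the residuals can be told from the errors whenever $n^{1/2}v\to\infty$.

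For the local polynomial smoother this happens if $nb^{2d}\to0$. Indeed, $nv\ge\sigma^2(\sum_{i,j}A_{ij}^2-\Lambda^2)$, and the double sum is at least a multiple of $b^{-d}$ because the rows add up to one.

Well into this range, the residuals are a sample of errors contaminated by independent normal noise.

**Theorem 3.** *Suppose the conditions of Theorem 1 hold and $A_{ii}=0$ for all $i$. Put $\varrho=(p/n)^{1/2}+\beta$. Then, possibly with a larger $K$,*

$$d_{TV}\big(P_{n,k},(F*\mathcal N(0,v))^N\big)\le K\big(\eta+n^{1/2}\varrho^3\big).$$

In case (ii) of Theorem 2, $\varrho$ is of order $n^{-s/(2s+d)}$. Thus $n^{1/2}\varrho^3\to0$ if $s>d/4$.

**Corollary 2.** *Consider case (ii) of Theorem 2 with $s>d/4$. Let $\mathcal F$ be a class of laws that contains $F$ and is closed under convolution with centered normal laws. Take any translation invariant tests that have level $\alpha$ for i.i.d. samples of size $N$ from all members of $\mathcal F$. Applied to the retained residuals, they have rejection probability at most $\alpha+o(1)$.*

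Examples of such classes are the normal laws, the laws symmetric about some point, and the log-concave laws. In particular, the Shapiro–Wilk test, or any other location and scale invariant test of normality, can be used with its usual critical values.

## 5. Optimality

Some residuals must in general be discarded, and the logarithm is needed. Let $n=qm$ with $m\ge2$. Divide the observations into $q$ bins of size $m$, and suppose $r$ is constant on each bin. Let $\hat r_i$ be the average of the other responses in the bin of $i$. This leave-one-out regressogram satisfies Assumption 2 with $\Lambda=1$, $\beta=0$ and $p=n/(m-1)\le2q$.

**Theorem 4.** *For this smoother, let $F$ have a density, $q\to\infty$, and $k\le\min(n/2,\tfrac14q\log q)$. Then*

$$\inf_\nu d_{TV}(P_{n,k},\nu^N)\to1,$$

*where the infimum extends over all laws on the real line.*

If $q\ge n^\epsilon$ for some $\epsilon>0$, then $q\log q$ has the order $p\log n$. So case (a) of Theorem 1 gives the correct order for $k$. If $m\le\frac12\log q$, then even half of the residuals are far from i.i.d. So the range $p\le cn/\log n$ is correct up to the constant $c$.

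We do not claim that the rate $\eta$ is optimal. We also leave open whether particular kernel smoothers allow $k=0$.

## 6. Proofs

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This is jointly convex and does not increase under measurable maps. Constants $C$ and $c$, and those implicit in $O(\cdot)$, depend only on $f$ and $\Lambda$.

Let $\mathbf 1$ be the vector of ones, $\delta_a$ the $a$-th unit vector, and $\Pi=\mathbf 1\mathbf 1^\top/n$. Put $B=(I-\Pi)A$ and $D=I-B$. Let $\gamma$ be the image under $I-\Pi$ of the vector of biases in (2.2). Then $(e_1,\dots,e_n)=e(\varepsilon_1,\dots,\varepsilon_n)$, where

$$e(y)=Dy-\gamma.$$

Write $B_a$ for the $a$-th row of $B$ and $B^a$ for its $a$-th column. By Assumption 2,

$$\begin{gathered}\|B\|\le\Lambda,\qquad |B_a|^2\le4p/n,\qquad |B^a|^2\le p/n,\qquad |\gamma_a|\le2\beta,\\ \sum_aB_a=\sum_aB^a=0,\qquad\sum_a\gamma_a=0.\end{gathered}\tag{6.1}$$

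If $R$ is a uniform random subset of $\{1,\dots,n\}$ of size $j$, then for any vectors $u_1,\dots,u_n$ and $u$,

$$E\Big|\frac1j\sum_{a\in R}u_a-\frac1n\sum_{a=1}^nu_a\Big|^2\le\frac1{jn}\sum_{a=1}^n|u_a-u|^2.\tag{6.2}$$

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be adapted to a filtration $(\mathcal F_i)$, and let $\nu_i$ be the conditional law of $Z_i$ given $\mathcal F_{i-1}$. For a law $\nu$ put $h=\sum_iEH^2(\nu_i,\nu)$. Then $d_{TV}(\mathcal L(Z_1,\dots,Z_N),\nu^N)\le9h^{1/2}$.*

**Proof.** We may assume $h\le1$ and, by convexity, that the filtration is the natural one. Let $U_i^2$, with $U_i\ge0$, be the value at $Z_i$ of the density of the absolutely continuous part of $\nu$ with respect to $\nu_i$. Then $\nu^N(G)\ge E[\mathbf 1_G(Z)\prod U_i^2]$ for every Borel set $G$. So the distance is at most $E(1-\prod U_i^2)_+$. Moreover,

$$E(U_i-1\mid\mathcal F_{i-1})=-\tfrac12H^2(\nu_i,\nu),\qquad E((U_i-1)^2\mid\mathcal F_{i-1})\le H^2(\nu_i,\nu).$$

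Hence $P(\min U_i<1/2)\le4h$ and $E|\sum(U_i-1)|\le h^{1/2}+h/2$. If all $U_i\ge1/2$, the inequality $\log u\ge(u-1)-(u-1)^2$ gives

$$1-\prod U_i^2\le2\Big|\sum(U_i-1)\Big|+2\sum(U_i-1)^2.$$

The distance is therefore at most $2h^{1/2}+7h$. ∎

For a set $S$ of size $n-j$, let $P$ be the orthogonal projection onto the span of the rows of $D$ with index in $S$. Call $S$ *regular* if

$$|Pu|^2\le(6n/j)\,|Bu|^2\quad\text{for all }u\text{ that vanish on }S.\tag{6.3}$$

The empty set is regular.

**Lemma 2.** *A uniform random set of size $n-j$ is regular with probability at least $1-n\exp(-j/(256p))$.*

**Proof.** We use the following consequence of Tropp (2011, Theorem 2.2). Let $W_1,\dots,W_n$ be positive semidefinite $n\times n$ matrices with sum $I$ and norms at most $\lambda$. For a uniform random set $R$ of size $j$ and $0<t<1$, the smallest eigenvalue of $\sum_{a\in R}W_a$ is at least $(1-t)j/n$, except with probability at most $n\exp(-t^2j/(2n\lambda))$.

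Let $R$ be the complement of $S$, and take

$$W_a=V^{-1/2}\big(B^aB^{a\top}+I/n\big)V^{-1/2},\qquad V=BB^\top+I,\qquad\lambda=2p/n,\qquad t=1/8.$$

With the stated probability,

$$\sum_{a\in R}(B^\top x)_a^2\ge\frac jn\Big(\frac78|B^\top x|^2-\frac18|x|^2\Big)\quad\text{for all }x.$$

If $x$ vanishes on $R$, the left side is at most $|D^\top x|^2$. Also $|B^\top x|^2\ge\frac12|x|^2-|D^\top x|^2$. Together these give $|D^\top x|^2\ge j|x|^2/(6n)$. For such $x$, and for $u$ vanishing on $S$, we have $u\cdot D^\top x=-Bu\cdot x$. Since $|Pu|$ is the supremum of $|u\cdot D^\top x|/|D^\top x|$ over these $x$, we obtain (6.3). ∎

**Proof of Theorem 1.** For $j>k$ put $\rho_j=(6p/j+4\beta^2)^{1/2}$. Since $d_{TV}\le1$, we may assume that $\eta$, and hence $\rho_j$, is below any given constant. In case (b), taking $K$ large makes $\rho_j\log^2n$ small as well.

In Steps 1 to 4, fix $j>k$ and a regular set $S$ of size $n-j$, with complement $R$. Write $\rho=\rho_j$, and write $\operatorname{av}$ for the average over $a\in R$. Put $v_a=P\delta_a$. By (6.1) and (6.3),

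$$|v_a|\le\rho,\qquad|B_a|\le\rho,\qquad|\gamma_a|\le\rho,\qquad a\in R.$$

*Step 1: replacing one error.* Let $(\xi,\zeta)\in\mathbf R^n\times\mathbf R$ have law $\mu=F^{n+1}$. For $a\in R$ put $\tau=\zeta-\xi_a$. The vector $\xi+\tau\delta_a$ is $\xi$ with its $a$-th entry replaced by $\zeta$, so it has law $F^n$. Define

$$(y,z)=\big(\xi+\tau v_a,\ e_a(\xi+\tau\delta_a)\big),$$

and let $Q_a$ be the law of $(y,z)$.

The vector $\delta_a-v_a$ is orthogonal to the rows of $D$ with index in $S$. Therefore $e_S(y)=e_S(\xi+\tau\delta_a)$, where $e_S=(e_i)_{i\in S}$. So the map $(y,z)\mapsto(e_S(y),z)$ sends $Q_a$ to $\mathcal L(e_S,e_a)$. This map does not depend on $a$. With $Q=\operatorname{av}Q_a$ and $F_R=\operatorname{av}\mathcal L(e_a)$ we obtain

$$H^2\big(\operatorname{av}\mathcal L(e_S,e_a),\ \mathcal L(e_S)\otimes F_R\big)\le H^2(Q,F^n\otimes F_R).\tag{6.4}$$

Note that $F_R$ is the last marginal of $Q$.

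*Step 2: the likelihood ratio.* Put

$$\theta_a=B_{aa}-B_a\cdot v_a=O(\rho),\qquad\kappa_a=1-v_{aa}-\theta_a=1+O(\rho).$$

Then $z=e_a(y)+\kappa_a\tau$. Solving for $\tau$ and $\zeta$ gives

$$\tau=\frac{z-y_a+B_a\cdot y+\gamma_a}{\kappa_a},\qquad\zeta=z+B_a\cdot y+\gamma_a+\theta_a\tau.\tag{6.5}$$

The maps $(\xi,\zeta)\mapsto(\xi,\tau)\mapsto(y,\tau)\mapsto(y,z)$ have determinants $1$, $1$ and $\kappa_a$. Hence $Q_a$ has $\mu$-density

$$L_a(y,z)=\frac{f(\zeta)}{\kappa_af(z)}\prod_{m=1}^n\frac{f(y_m-\tau v_{am})}{f(y_m)},$$

with $\tau$ and $\zeta$ given by (6.5). Write $\boldsymbol\ell(y)$ for the vector with entries $\ell(y_m)$, and set

$$\omega_a(y,z)=1+|z|+|y_a|+\rho^{-1}\big(|B_a\cdot y|+|v_a\cdot\boldsymbol\ell(y)|\big).$$

By (6.5) and the Lipschitz continuity of $\ell$, each of

$$\tau-(z-y_a),\qquad\zeta-z,\qquad\ell(\zeta)-\ell(z),\qquad v_a\cdot\boldsymbol\ell(y-\tau v_a)$$

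is $O(\rho\omega_a)$. Also $\tau$ and $\ell(\zeta)$ are $O(\omega_a)$. A second order Taylor expansion of $\log f$ gives $|\log L_a|\le C\rho\omega_a^2$. With the same $C$ put $\Omega_a=\omega_a^3\exp(C\rho\omega_a^2)$. Then

$$1/L_a\le\Omega_a,\qquad|L_a-1|\le C\rho\omega_a^2\exp(C\rho\omega_a^2)\le C\rho\,\Omega_a.\tag{6.6}$$

Let $\nabla$ denote the gradient in $y$. We have $\nabla\tau=(B_a-\delta_a)/\kappa_a$ and

$$\nabla\log L_a=-\ell(\zeta)(B_a+\theta_a\nabla\tau)+\boldsymbol\ell(y)-\boldsymbol\ell(y-\tau v_a)+\big(v_a\cdot\boldsymbol\ell(y-\tau v_a)\big)\nabla\tau.$$

Let $\Gamma$ be the diagonal matrix with entries $\ell'(y_m)$. Since $\ell''$ is bounded, the last display has the form

$$-\ell(z)B_a+(z-y_a)\Gamma v_a+\alpha_{1a}B_a+\alpha_{2a}\delta_a+\alpha_{3a}\Gamma v_a+w_a,\tag{6.7}$$

with $|\alpha_{ia}|\le C\rho\omega_a$ and $|w_{am}|\le C\omega_a^2v_{am}^2$. In particular, $|\nabla\log L_a|\le C\omega_a^2$. Multiply by $L_a$ and use (6.6). It follows that $\nabla L_a$ also has the form (6.7), now with

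$$|\alpha_{ia}|\le C\rho\,\Omega_a,\qquad|w_{am}|\le C\Omega_av_{am}^2.$$

We average this expression for $\nabla L_a$ over $a\in R$. The matrices $B^\top$, $I$ and $\Gamma P$ have bounded operator norms. So each of the three terms involving $\alpha_{ia}$ contributes a vector of squared length at most $C\rho^2j^{-1}\operatorname{av}\Omega_a^2$. Since $\sum_av_{am}^2\le P_{mm}\le1$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{a\in R}w_a\Big|^2\le C\sum_m\sum_{a\in R}\Omega_a^2v_{am}^2\le C\rho^2\sum_{a\in R}\Omega_a^2.$$

Thus $L=\operatorname{av}L_a$ satisfies

$$|\nabla L|^2\le C\Big((1+z^2)\big(|\operatorname{av}B_a|^2+|\operatorname{av}v_a|^2\big)+|\operatorname{av}y_av_a|^2+\frac{\rho^2}j\operatorname{av}\Omega_a^2\Big).\tag{6.8}$$

*Step 3: integrability.* Under $\mu$, both $B_a\cdot y/\rho$ and $v_a\cdot\boldsymbol\ell(y)/\rho$ are linear combinations of independent centered variables, with coefficient vectors of length at most one. Also $|\ell(x)|\le C(1+|x|)$. The standard bounds for moment generating functions of such sums give $\int\exp(c\omega_a)\,d\mu\le C$. In case (a) they give $\int\exp(c\omega_a^2)\,d\mu\le C$.

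In the construction of $Q_a$ we have $|\tau|\le\omega_a(\xi,\zeta)$, $|y-\xi|\le\rho|\tau|$, and $|z-\zeta|\le C\rho\,\omega_a(\xi,\zeta)$. Therefore

$$\omega_{a'}(y,z)\le\omega_{a'}(\xi,\zeta)+C\omega_a(\xi,\zeta),\qquad a'\in R.$$

This shows that $\int\exp(c\omega_{a'})\,dQ_a\le C$, with a smaller $c$.

In case (a) let $G=\mathbf R^{n+1}$. In case (b) let $G=\{\max_{a\in R}\omega_a\le C_1\log n\}$ with $C_1$ large, and then take $K$ so large that $\rho(C_1\log n)^2\le1$. In both cases,

$$\int_G\Omega_a^4\,d\mu\le C,\qquad Q_a(G^c)\le n^{-10},\qquad\int\omega_a^8\,dQ_a\le C.\tag{6.9}$$

*Step 4: the Poincaré inequality.* For $\psi\ge0$ we have $E(\psi-(E\psi^2)^{1/2})^2\le2\operatorname{Var}\psi$. Apply this to $\psi=L(\cdot,z)^{1/2}$ under $F^n$, for which $E\psi^2=(dF_R/dF)(z)$. Then use (3.1) and integrate over $z$:

$$H^2(Q,F^n\otimes F_R)\le\frac{C_F}2\int\frac{|\nabla L|^2}L\,d\mu.$$

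On $G$ use (6.8) and $1/L\le\operatorname{av}(1/L_a)\le\operatorname{av}\Omega_a$. Since the $y_a$ are independent and centered,

$$\int|\operatorname{av}y_av_a|^4\,d\mu\le C\rho^4/j^2.$$

By (6.9) and the Cauchy–Schwarz inequality, the integral over $G$ is at most $C(|\operatorname{av}B_a|^2+|\operatorname{av}v_a|^2+\rho^2/j)$.

On $G^c$ use $|\nabla L|^2/L\le\operatorname{av}L_a|\nabla\log L_a|^2$. By (6.9), the integral over $G^c$ is at most

$$C\operatorname{av}\int_{G^c}\omega_a^4\,dQ_a\le Cn^{-5}\le C\rho^2/j.$$

We conclude that

$$H^2(Q,F^n\otimes F_R)\le C\big(|\operatorname{av}B_a|^2+|\operatorname{av}v_a|^2+\rho_j^2/j\big).\tag{6.10}$$

*Step 5: the marginal law.* Let $L_a^0$, $\Omega_a^0$ and $G^0$ be the objects constructed above for the empty set $S$. They are defined for all $a=1,\dots,n$, with $\rho=\rho_n$. Let $L_R^0$ and $L^0$ be the averages of $L_a^0$ over a set $R$ and over all $a$. The laws with these $\mu$-densities have last marginals $F_R$ and $F_*$. Hence

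$$H^2(F_R,F_*)\le\int\Big(\sqrt{L_R^0}-\sqrt{L^0}\Big)^2d\mu\le\int_{G^0}\frac{(L_R^0-L^0)^2}{L^0}\,d\mu+2n^{-10}.$$

Now let $R$ be uniform of size $j$. By (6.2) with $u=1$, and by (6.6) and (6.9),

$$EH^2(F_R,F_*)\le C\rho_n^2/j\le C\rho_j^2/j.\tag{6.11}$$

*Step 6: summation.* Apply Lemma 1 to $Z_i=e_{\pi(i)}$ and $\nu=F_*$, with $\mathcal F_i$ generated by $\pi(1),\dots,\pi(i)$ and $Z_1,\dots,Z_i$. At step $i$, the set $S=\{\pi(1),\dots,\pi(i-1)\}$ is uniform, and its complement $R$ has size $j=n-i+1$. Given $S$, the index $\pi(i)$ is uniform on $R$ and independent of the errors. Thus

$$E\big(H^2(\nu_i,F_*)\mid S\big)=H^2\big(\operatorname{av}\mathcal L(e_S,e_a),\ \mathcal L(e_S)\otimes F_*\big).$$

The rows of $B$ add up to zero, and so do its columns. So (6.1) to (6.3) give

$$E|\operatorname{av}B_a|^2\le\frac{4p}{nj},\qquad E\big[|\operatorname{av}v_a|^2;\ S\text{ regular}\big]\le\frac{6n}jE|\operatorname{av}B^a|^2\le\frac{6p}{j^2}.$$

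It is here that the shift of the residuals is needed. Combine these bounds with (6.4), (6.10), (6.11), the triangle inequality for $H$, and Lemma 2:

$$EH^2(\nu_i,F_*)\le C\rho_j^2/j+2n\exp(-j/(256p)).$$

Sum over $j=k+1,\dots,n$. The first terms add up to at most $C\eta^2$. For $K$ large, the second terms add up to at most $2/n\le2\eta^2$. Lemma 1 now gives (2.3). ∎

**Proof of Theorem 3.** We may again assume that $\varrho$ is small, and in case (b) that $\varrho\log^2n$ is small. Write

$$e_a=(1-B_{aa})\varepsilon_a-\Delta_a,\qquad\Delta_a=\gamma_a+\sum_{m\ne a}B_{am}\varepsilon_m.$$

Since $A_{aa}=0$, we have $\sum_aB_{aa}^2=n^{-2}|A^\top\mathbf 1|^2\le\Lambda^2/n$. Let the law of $\Delta$ be the average of the laws of the $\Delta_a$, and put $f_1(z)=Ef(z+\Delta)$. The density $f$ has finite Fisher information for scale. By convexity, therefore,

$$H^2(F_*,f_1)\le\frac Cn\sum_aB_{aa}^2\le Cn^{-2}.$$

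Let $\Delta'$ have law $\mathcal N(0,v)$, and put $f_2(z)=Ef(z+\Delta')$. Both $\Delta$ and $\Delta'$ are centered, and their second moments differ by $O(n^{-2})$. Assumption 1 gives $|f'''(z)|\le C(1+|z|)^3f(z)$. With $t=1+|z|+|u|$ it follows that

$$\big|f(z+u)-f(z)-uf'(z)-\tfrac12u^2f''(z)\big|\le C|u|^3t^3e^{C|u|t}f(z).\tag{6.12}$$

In case (a), $\Delta/\varrho$ and $\Delta'/\varrho$ are uniformly sub-Gaussian, and $|u|t\le C\varrho(1+z^2+u^2/\varrho^2)$.

In case (b), they have uniformly bounded exponential moments. Set $\Delta$ and $\Delta'$ equal to zero when their absolute values exceed $C\varrho\log n$. For $C$ large, this changes their first two moments, and $f_1$ and $f_2$ in Hellinger distance, by $O(n^{-4})$. In (6.12), $|u|$ is then bounded by an arbitrarily small constant.

In both cases, taking expectations in (6.12) gives

$$\int\frac{(f_1-f_2)^2}f\,dz\le C(\varrho^3+n^{-2})^2\le C\varrho^6.$$

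Jensen's inequality and the symmetry of $\Delta'$ give $f_2\ge f\exp(-Cv)\ge cf$. Hence $H(f_1,f_2)\le C\varrho^3$, and

$$H\big(F_*,F*\mathcal N(0,v)\big)\le C(\varrho^3+n^{-1}).$$

The total variation distance between the $N$-fold products is at most $N^{1/2}$ times this bound. Since $n^{-1/2}\le\eta$, the result follows from Theorem 1. ∎

**Proof of Theorem 4.** Call a bin intact if none of its residuals is discarded, and let $U$ be the number of intact bins. For large $q$, a given bin is intact with probability

$$\prod_{i=0}^{k-1}\Big(1-\frac m{n-i}\Big)\ge(1-2/q)^k\ge e^{-3k/q}\ge q^{-3/4}.$$

For two bins, replace $m$ by $2m$ in the product. Since $1-2x\le(1-x)^2$, the indicators of these events are negatively correlated. Thus $EU\ge q^{1/4}$ and $\operatorname{Var}U\le EU$. So $P(U\ge2)\to1$.

The residuals in each bin add up to zero. Hence the sums of the $e_a$ over any two bins coincide. Given $\nu$, consider the event that no coordinate is an atom of $\nu$ and that two disjoint sets of $m$ coordinates have equal sums. This event has probability zero under $\nu^N$. Since each $e_a$ has a density, its probability under $P_{n,k}$ is at least $P(U\ge2)$. ∎
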